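\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\EV}{\mathbb{E}}
\DeclareMathOperator{\Gap}{Gap}
\newcommand{\wpi}{\widehat\pi}
\newcommand{\Egen}{\mathcal{E}_{gen}}
\newcommand{\Eopt}{\mathcal{E}_{opt}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}

\title{Occam's Razor Suffices for Blindfolded Experts:\\
A Short Proof of the Generalization Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Behavioral cloning fits a policy to demonstrations of a few tasks, in the hope that it will solve others. Zisselman, Mutti, Francis-Meretzki, Shafer, and Tamar gave a bound on the suboptimality of such a policy whose cross-task term scales as $\sqrt{I/m}$, for $m$ training tasks and an expert that holds $I$ nats about the task. Their argument imports an information bottleneck theorem and a Hellinger analysis of maximum likelihood. In this paper, we prove the bound from scratch, using a coupling and a four-line Occam inequality. The proof needs fewer assumptions and gives explicit rates of $1/m$ across tasks and $1/(mn)$ within tasks, for $n$ trajectories per task. The original statement suppresses a problem-dependent constant and lower order terms. We determine their worst-case size up to absolute factors, and show that the inequality is false if both are discarded.
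\end{abstract}

\section{Introduction}

Behavioral cloning (BC) reduces sequential decision-making to supervised learning on an expert's trajectories. For a single task, its classical analysis is short. A union bound controls how often the clone disagrees with the expert, and the two collect the same rewards until they first disagree~\cite{ross,foster}.

A further question is how the clone performs on tasks that were never demonstrated. Zisselman et al.~\cite{zisselman} found that it performs better when the expert is \emph{blindfolded}, that is, denied part of the task information. Their main theorem bounds the suboptimality of the clone by four terms: the expert's error, the training error, a cross-task term of order $\sqrt{I/m}$, and an in-task term of order $1/n$. Their derivation, the only one we are aware of, takes the cross-task term from the information bottleneck theorem of Kawaguchi et al.~\cite{kawaguchi}, and the in-task term from two results of Foster et al.~\cite{foster} on Hellinger distances between trajectory distributions. Does the theorem need these tools?

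We show that it does not. The idea is to compare each true error with \emph{twice} its empirical counterpart, a loss that the statement of~\cite{zisselman} permits. One exponential moment then gives a deviation of order $1/m$ over the draw of the tasks. This is smaller than the order we are asked for, so there is no mutual information to estimate. The same inequality, applied to the draw of the trajectories, gives the in-task term.

The outcome is an explicit bound (Theorem~\ref{thm:main}) from which the theorem of~\cite{zisselman} follows, in both of the forms stated there (Corollary~\ref{cor:source}). The whole argument is in Appendix~\ref{apx:proofs} and invokes no outside result beyond Markov's inequality. Two complements, which the proof does not use, explain what the theorem says about $I$. Proposition~\ref{prop:lower} shows that the quantities it suppresses cannot be made smaller than ours in the worst case. Proposition~\ref{prop:shared} gives a condition under which the bound does improve as $I$ decreases.

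\section{Problem formulation}
\label{sec:setting}

We work in the model of~\cite{zisselman} and keep its notation.

\textbf{Setting.}~~
A task $T$ is drawn from a distribution $P_0$ on a set $\Theta$ of size $M$. Each task $\theta$ is a Markov decision process with its own initial distribution, transitions, and rewards in $[0,1]$. All tasks share the observation space, the horizon $H$, and a finite action set $\A$ with $|\A|\ge2$. A policy $\pi$ maps each history $\tau^h=(x^0,a^0,r^0,\dots,x^h)$ to a distribution $\pi(\cdot|\tau^h)$ on $\A$. We write $\PP^\pi_\theta$ for the law of its trajectory in task $\theta$, $J_\theta(\pi)$ for its expected cumulative reward, and $\pi^*_\theta$ for an optimal policy. The quantity to bound is
\[
\Gap(\pi):=\EV_{T\sim P_0}\big[J_T(\pi^*_T)-J_T(\pi)\big].
\]
The cumulative reward of every trajectory lies in $[0,R]$.\footnote{This is the normalization of~\cite{foster}, and it is how we read the description of $R$ in \cite[Appendix~A]{zisselman} as a bound on cumulative reward. The bound $J(\pi^*)\le R$ on the mean, given in \cite[Section~2]{zisselman}, would not suffice. Take one task that starts, with probability $1/H$, in a state where one action secures total reward $H$, and let everything else earn nothing. Then $J(\pi^*)=1$, and an expert that errs only in that state has gap $1$ although $H\Egen(\pi^E)=1/H$.}

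\textbf{Behavioral cloning.}~~
Training tasks $\theta_1,\dots,\theta_m$ are drawn independently from $P_0$. Given these, an expert $\pi^E$ generates independent trajectories $\tau_{ij}\sim\PP^{\pi^E}_{\theta_i}$, for $i\le m$ and $j\le n$. The learner returns a policy $\wpi$ from a class $\Pi$. The disagreement of a policy with a trajectory is
\[
e_\pi(\tau):=\frac1H\sum_{h=0}^{H-1}\big(1-\pi(a^h|\tau^h)\big)\in[0,1].
\]
This is the indicator loss $\mathbf 1(\pi(\tau^h)\ne a^h)$ of~\cite{zisselman}, averaged over the steps and over any randomization of $\pi$. The expert's generalization error and the optimization error are
\[
\Egen(\pi^E):=\EV_{T\sim P_0}\ \EV_{\tau\sim\PP^{\pi^*_T}_T}[e_{\pi^E}(\tau)],
\qquad
\Eopt(\pi):=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n e_\pi(\tau_{ij}).
\]

\textbf{Additional notation.}~~
Let $X$ be the expert's history in task $T$ at a uniformly random step, and let $Z$ be the discrete internal representation from which the expert chooses its action. The mutual information between $T$ and $Z$ is $I_{T;Z}$. Logarithms are natural unless a base is shown. Finally,
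\[
K:=\min\{|\Pi|,\,2^M\},\qquad p_{\min}:=\min\{P_0(\theta):P_0(\theta)>0\}.
\]

\section{Generalization analysis}
\label{sec:analysis}

We first recall the claim to be proved. For $C\ge0$, put
\[
B(C):=\Egen(\pi^E)+\Eopt(\wpi)+C\sqrt{\frac{I_{T;Z}|\A|\log(|\A|/\delta)}{m}}+\frac{\log(|\Pi|m/\delta)}{n}.
\]
Theorem~3.1 of~\cite{zisselman} asserts that $\Gap(\wpi)\lesssim RH\,B(1)$ with probability at least $1-2\delta$, where $\lesssim$ suppresses constants and lower order terms. Its restatement in \cite[Appendix~A]{zisselman} reads $\Gap(\wpi)\lesssim RH\,B(C)$, where $C$ may depend on the data, the expert, and the clone.

That theorem assumes a deterministic expert that belongs to a finite class $\Pi$, and a clone that approximately minimizes the negative log likelihood over $\Pi$. We keep only the following part.

\begin{assumption}
\label{asm:finite}
The class $\Pi$ is finite and fixed before the data are drawn, and $\wpi\in\Pi$.
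\end{assumption}

Our main result has no suppressed terms.

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$. With probability at least $1-2\delta$, every $\pi\in\Pi$ satisfies
\[
\Gap(\pi)\le RH\left(\Egen(\pi^E)+4\,\Eopt(\pi)+\frac{2\log(K/\delta)}{m}+\frac{4\log(|\Pi|/\delta)}{mn}\right).
\]
\end{theorem}

\begin{corollary}[Theorem~3.1 of~\cite{zisselman}]
\label{cor:source}
Each of the following holds with probability at least $1-2\delta$.
\begin{enumerate}
\item[(a)] $\Gap(\wpi)\le 4RH\,B(1)+2RH\log(K/\delta)/m$.
\item[(b)] If $I_{T;Z}>0$, then $\Gap(\wpi)\le4RH\,B(C)$ with $C=\sqrt{\log_2(2K)/(I_{T;Z}|\A|)}$.
\item[(c)] If $m\ge n$ or $m\ge4\log(M/\delta)/p_{\min}$, then $\Gap(\wpi)\le8RH\,B(0)$.
\end{enumerate}
\end{corollary}

Part (a) is the statement in the main text of~\cite{zisselman}, with an absolute constant and a lower order term $O(1/m)$. For comparison, the terms absorbed in the original derivation are of order $m^{-3/4}$ and $m^{-1/2}$. Part (b) is the restatement, with no lower order term and with a constant that is independent of $m$, $n$, $\delta$, the data, and the clone. Since $K\le2^M$, the cross-task terms stay bounded however large $\Pi$ is. Part (c) shows that, for any fixed problem and confidence, the inequality holds with an absolute constant and no remainder once $m$ is large, even if $I_{T;Z}=0$.

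\textbf{The size of the hidden terms.}~~
One might hope for $\Gap(\wpi)\le c\,RH\,B(1)$ with an absolute constant $c$, for all problems and all $m,n$. This stronger reading is false.

\begin{proposition}
\label{prop:lower}
Fix positive integers $m,n,d$ with $d\le2m$, and fix $\iota\in[0,\log2]$. There is a class $\Pi$ of deterministic policies with the following property. For every learner, there is a problem with $H=R=1$, $|\A|=2$, $K=|\Pi|=2^d$, $\pi^E\in\Pi$, $\Egen(\pi^E)=0$, and $I_{T;Z}=\iota$, in which
\[
\Gap(\wpi)>\frac{d}{16m}\quad\text{with probability at least }\frac17.
\]
\end{proposition}

Apply this to exact maximum likelihood, for which $\Eopt(\wpi)=0$ and all the assumptions of~\cite{zisselman} hold. Take $\delta=1/20$, so that $2\delta<1/7$, and take $n$ so large that the last term of $B$ is negligible. The choice $\iota=0$ shows that a remainder of order $(\log K)/m$ is necessary in (a), and that (b) must exclude $I_{T;Z}=0$. The choice $d=2m$ and $\iota>0$ gives a gap above $1/8$ while $B(C)=O(C\sqrt{\iota/d})$. Hence $C$ must be at least of order $\sqrt{d/\iota}$, which is its order in (b). Thus the dependence on $K$ and $I_{T;Z}$ in the corollary belongs to the theorem itself, whatever proof is used.

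\textbf{When information helps.}~~
In (b), the constant cancels the dependence on $I_{T;Z}$. The obstacle is that the clone sees unmasked observations, which can identify the task even when $Z$ does not. If the clone is confined to the expert's representation, the same method gives a constant free of $I_{T;Z}$.

\begin{proposition}
\label{prop:shared}
Suppose that $Z=\phi(X)$ for a fixed map $\phi$, and that $\pi^E$ and all $\pi\in\Pi$ depend on the history only through $\phi$. If $m\ge8\log(2K/\delta)$, then with probability at least $1-2\delta$,
\[
\Gap(\wpi)\le RH\left(\Egen(\pi^E)+32\,\Eopt(\wpi)+\sqrt{\frac{8I_{T;Z}\log(2K/\delta)}{m}}+\frac{32\log(|\Pi|/\delta)}{mn}\right).
\]
\end{proposition}

The two propositions are proved in Appendix~\ref{apx:extended}.

\section{Related works}

The techniques in this paper are classical. Our contribution is to show that they suffice for the theorem of~\cite{zisselman}, and to identify the terms it suppresses.

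\textbf{Imitation learning theory.}~~
Charging the loss in reward to the first disagreement, as in Lemma~\ref{lem:coupling}, goes back to Ross and Bagnell~\cite{ross}; see also~\cite{rajaraman}. Its combination with a finite-class bound is the standard single-task analysis recalled in \cite[Section~1.1]{foster}. The finer Hellinger analysis of that paper serves to remove a factor $H$, which the bound of~\cite{zisselman} retains anyway. Ren et al.~\cite{ren} obtain guarantees on new environments by fine-tuning a cloned policy against a PAC-Bayes bound. Proposition~\ref{prop:lower} adapts the rare-points construction of Ehrenfeucht et al.~\cite{ehkv}, adding a random bit that hides the task from $Z$. Related lower bounds for imitation appear in~\cite{rajaraman} and, for multiple tasks, in~\cite{zhang}.

\textbf{Occam bounds and multi-task learning.}~~
Lemma~\ref{lem:occam} is the Occam argument of Blumer et al.~\cite{blumer} combined with Chernoff's method. Inequalities of this linear form are familiar from PAC-Bayes theory~\cite{catoni}. Separating the draw of the tasks from the draw of their examples follows Baxter~\cite{baxter}, and fast rates for such two-level samples are studied in~\cite{zakerinia}.

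\textbf{Information bottleneck.}~~
Theorem~1 of~\cite{kawaguchi} concerns a predictor that acts through a fixed encoder with output $Z$, and it has an additive constant next to the mutual information. In~\cite{zisselman} it is applied to the expert's representation, through which the clone need not act. Our proof avoids this step, and Proposition~\ref{prop:shared} treats the case in which the encoder is shared. Sefidgaran et al.~\cite[Appendix~B.2]{sefidgaran} had earlier questioned whether the main theorem of~\cite{kawaguchi} yields its advertised order in the mutual information.

\section{Conclusion}

The generalization bound for blindfolded experts follows from two elementary lemmas, each used twice. The argument gives faster rates in the sample sizes and covers randomized experts, misspecified classes, and any training rule.

The bound has a limitation that no proof can remove: a small $I_{T;Z}$ alone does not guarantee generalization from few tasks. This does not bear on the experimental findings of~\cite{zisselman}. It would be interesting to explain them by a condition weaker than that of Proposition~\ref{prop:shared}, one that covers clones trained on unmasked observations.

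\appendix

\section{Proofs}
\label{apx:proofs}

We derive the theorem first, then prove its two lemmas and the corollary. Denote the error of $\pi$ in a task, and its true and empirical averages over tasks, by
\[
\ell_\pi(\theta):=\EV_{\tau\sim\PP^{\pi^E}_\theta}[e_\pi(\tau)],
\qquad
L(\pi):=\EV_{T\sim P_0}[\ell_\pi(T)],
\qquad
L_m(\pi):=\frac1m\sum_{i=1}^m\ell_\pi(\theta_i).
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Simultaneously for all $\pi\in\Pi$,
\begin{align}
\frac{\Gap(\pi)}{RH}
&\le\Egen(\pi^E)+L(\pi)\label{eq:one}\\
&\le\Egen(\pi^E)+2L_m(\pi)+\frac{2\log(K/\delta)}m\label{eq:two}\\
&\le\Egen(\pi^E)+2\left(2\,\Eopt(\pi)+\frac{2\log(|\Pi|/\delta)}{mn}\right)+\frac{2\log(K/\delta)}m.\label{eq:three}
\end{align}
For \eqref{eq:one}, apply Lemma~\ref{lem:coupling} to the pairs $(\pi^*_T,\pi^E)$ and $(\pi^E,\pi)$, add, and average over $T$. For \eqref{eq:two}, apply Lemma~\ref{lem:occam} to the $m$ tasks, with $\F$ the smaller of $\{\ell_\pi:\pi\in\Pi\}$ and $\{0,1\}^\Theta$. Then $|\F|\le K$, and the convex hull of either family contains every $\ell_\pi$. For \eqref{eq:three}, condition on the tasks and apply Lemma~\ref{lem:occam} to the $mn$ trajectories, with $\F=\{e_\pi:\pi\in\Pi\}$. Each of the last two steps fails with probability at most $\delta$.
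\end{proof}

\begin{lemma}[First disagreement]
\label{lem:coupling}
For every task $\theta$ and all policies $\pi,\pi'$,
\[
J_\theta(\pi)-J_\theta(\pi')\le RH\EV_{\tau\sim\PP^\pi_\theta}[e_{\pi'}(\tau)].
\]
\end{lemma}

\begin{proof}
Draw $\tau\sim\PP^\pi_\theta$, and at each step also draw $b^h\sim\pi'(\cdot|\tau^h)$ with fresh randomness. Build a second trajectory that copies $\tau$ until the first step with $b^h\ne a^h$, plays $b^h$ there, and then continues under $\pi'$. Its law is $\PP^{\pi'}_\theta$. The two cumulative rewards differ by at most $R$, and they are equal unless $b^h\ne a^h$ for some $h$. That event has probability at most $\sum_h\EV[1-\pi'(a^h|\tau^h)]=H\EV[e_{\pi'}(\tau)]$.
\end{proof}

\begin{lemma}[Occam inequality]
\label{lem:occam}
Let $Y_1,\dots,Y_N$ be independent, not necessarily identically distributed, and let $\F$ be a finite family of $[0,1]$-valued functions. With probability at least $1-\delta$, every $f$ in the convex hull of $\F$ satisfies
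\[
\frac1N\sum_{k=1}^N\EV[f(Y_k)]\le\frac2N\sum_{k=1}^Nf(Y_k)+\frac{2\log(|\F|/\delta)}N.
\]
\end{lemma}

\begin{proof}
Both sides are affine in $f$, so it is enough to treat $f\in\F$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\EV[e^{-f(Y_k)}]\le e^{-\EV[f(Y_k)]/2}$. By independence,
\[
\EV\bigg[\exp\bigg(\sum_{k=1}^N\Big(\tfrac12\EV[f(Y_k)]-f(Y_k)\Big)\bigg)\bigg]\le1.
\]
By Markov's inequality, the exponential exceeds $|\F|/\delta$ with probability at most $\delta/|\F|$. Take logarithms and a union bound over $\F$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
(a) Take $\pi=\wpi$ in Theorem~\ref{thm:main} and use $\log(|\Pi|/\delta)/(mn)\le\log(|\Pi|m/\delta)/n$.

(b) Since $\Gap(\wpi)\le RH$, the term $t=2\log(K/\delta)/m$ in Theorem~\ref{thm:main} can be replaced by $\min\{1,t\}\le\sqrt t$. As $|\A|\ge2$, we have $\log(K/\delta)\le\log_2(2K)\log(|\A|/\delta)$. Hence $\sqrt t$ is at most $\sqrt2$ times the third term of $B(C)$.

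(c) If $m\ge n$, then $t\le2\log(|\Pi|m/\delta)/n$ and Theorem~\ref{thm:main} suffices. If $m\ge4\log(M/\delta)/p_{\min}$, apply Lemma~\ref{lem:occam} to the $M$ indicators of single tasks. With $\widehat P$ the empirical task distribution, it gives $P_0(\theta)\le2\widehat P(\theta)+p_{\min}/2$, and so $P_0(\theta)\le4\widehat P(\theta)$, for all $\theta$. Thus $L(\pi)\le4L_m(\pi)$. Use this in place of \eqref{eq:two}, and bound $L_m(\pi)$ as in \eqref{eq:three}.
\end{proof}

\section{Extended results on the information term}
\label{apx:extended}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
A task is a pair $T=(k,u)\in\{0,\dots,d\}\times\{0,1\}$. The index $k$ takes each of the values $1,\dots,d$ with probability $1/(2m)$ and is $0$ otherwise, and $u$ is an independent fair bit. The single observation is $(k,b,v)$, where $b$ is a fresh fair bit and $v$ is $u$ flipped independently with probability $q$. As $q$ goes from $0$ to $1/2$, the information $I_{u;v}$ goes continuously from $\log2$ to $0$. Choose $q$ so that it equals $\iota$.

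For $s\in\{0,1\}^d$, put $s_0=0$ and let $\pi_s$ play $b\oplus s_k$. Let $\Pi$ consist of these $2^d$ policies; since $M=2d+2$, we have $K=2^d$. In problem $s$, the action $b\oplus s_k$ earns $1$ and the other action earns $0$. The expert is the optimal policy $\pi_s$, with representation $Z=(b\oplus s_k,v)$. The first coordinate of $Z$ is independent of $(T,v)$, so $I_{T;Z}=I_{u;v}=\iota$.

Now draw $s$ uniformly. Let $V\in[0,1]$ be the error probability of $\wpi$ given the index $k$, averaged over $k=1,\dots,d$. Then $\Gap(\wpi)\ge dV/(2m)$. Each such index is absent from the training tasks with probability $(1-\frac1{2m})^m\ge\frac12$. Given that $k$ is absent, $s_k$ is a fair bit independent of $\wpi$, so the expected error at $k$ is $\frac12$. Therefore
\[
\tfrac14\le\EV[V]\le\tfrac18+\tfrac78\Pr\big(V>\tfrac18\big),
\]
which gives $\Pr(V>\frac18)\ge\frac17$. This holds on average over $s$, and hence for some fixed $s$.
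\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
Discard the tasks of probability zero. Let $\mu$ be the law of $Z$, let $\mu_\theta$ be its law given $T=\theta$, and put $D(\theta)=\sum_z\mu_\theta(z)\log(\mu_\theta(z)/\mu(z))$, so that $\EV[D(T)]=I_{T;Z}$. The inequality $-\log y\ge2(1-\sqrt y)$ gives the standard estimate
\[
D(\theta)\ge2-2\sum_z\sqrt{\mu(z)\mu_\theta(z)}=\|\sqrt\mu-\sqrt{\mu_\theta}\|_2^2.
\]
By hypothesis, $\ell_\pi(\theta)=\sum_z\mu_\theta(z)g_\pi(z)$, where $g_\pi(z)=1-\sum_a\pi^E(a|z)\pi(a|z)\in[0,1]$. Multiply the inequality $\mu\le2\mu_\theta+2(\sqrt\mu-\sqrt{\mu_\theta})^2$ by $g_\pi$ and sum over $z$ to get
\begin{equation}
L(\pi)\le2\ell_\pi(\theta)+2D(\theta)\qquad\text{for all $\theta$ and all $\pi\in\Pi$}.
\label{eq:transfer}
\end{equation}

By Markov's inequality, the set $G=\{\theta:D(\theta)\le2I_{T;Z}\}$ has $P_0(G)\ge1/2$. Add its indicator to the family used for \eqref{eq:two}, which then has at most $2K$ members, and put $\varepsilon=2\log(2K/\delta)/m\le1/4$. By Lemma~\ref{lem:occam}, with probability at least $1-\delta$ we have $L(\pi)\le2L_m(\pi)+\varepsilon$ for all $\pi\in\Pi$, and at least $m/8$ of the $\theta_i$ lie in $G$. One of these has $\ell_{\wpi}(\theta_i)\le8L_m(\wpi)$, so \eqref{eq:transfer} gives $L(\wpi)\le16L_m(\wpi)+4I_{T;Z}$. Together, the two bounds yield
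\[
L(\wpi)\le16L_m(\wpi)+\min\{\varepsilon,4I_{T;Z}\}\le16L_m(\wpi)+\sqrt{4I_{T;Z}\,\varepsilon}.
\]
Insert this in \eqref{eq:one} and bound $L_m(\wpi)$ as in \eqref{eq:three}, which fails with probability at most $\delta$.
\end{proof}

\end{document}
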